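# A short proof of the oracle inequality for the penalized blockwise Stein's rule

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the linear inverse problem $Y=Af+\epsilon\xi$, Marteau proved that the penalized blockwise Stein's rule satisfies a sharp oracle inequality when a small penalty dominates the fluctuations of the noise energy in each block. His argument goes through risk hulls and the theory of ordered processes. We derive the same theorem, with explicit constants, from an exact formula for the loss and the computation of one variance. The formula shows that the cross term between signal and noise cancels for this estimator. Marteau's two risk hulls are obtained separately, by completing a square. As a complement, we show that his condition on the penalty can be replaced by a bound on the risk at the origin.

## Contents

1. Introduction
2. The penalized blockwise Stein's rule
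3. Risk hulls
4. The oracle inequality
5. Conditions on the penalty
6. Technical lemmas and proofs

## 1. Introduction

Let $A$ be a known injective compact operator between two Hilbert spaces. We wish to recover $f$ from

$$Y=Af+\epsilon\xi, \tag{1.1}$$

where $\xi$ is a Gaussian white noise and $\epsilon>0$. Write $b_k>0$ for the singular values of $A$ and $\theta_k$ for the coordinates of $f$ in the singular basis. Then (1.1) is equivalent to observing $y_k=b_k\theta_k+\epsilon\xi_k$, $k\ge1$, with independent standard Gaussian variables $\xi_k$. After division by $b_k$, the data are

$$\tilde y_k=\theta_k+w_k,\qquad w_k=\epsilon b_k^{-1}\xi_k\sim\mathcal N(0,v_k),\qquad v_k=\epsilon^2b_k^{-2}. \tag{1.2}$$

A filter $\lambda=(\lambda_k)_{k\ge1}$ with values in $[0,1]$ defines the estimator $\hat\theta_\lambda=(\lambda_k\tilde y_k)_{k\ge 1}$ of $\theta\in\ell^2$. Its risk is

$$R(\theta,\lambda)=\mathbb E_\theta\|\hat\theta_\lambda-\theta\|^2=\sum_{k\ge1}\left[(1-\lambda_k)^2\theta_k^2+\lambda_k^2v_k\right].$$

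A data-driven estimator satisfies a sharp oracle inequality on a family of filters if its risk is at most $1+o(1)$ times the best risk in the family, plus $O(\epsilon^2)$, uniformly in $\theta$.

Such inequalities are known for several forms of Stein shrinkage. On a single block with constant variance, Stein's integration by parts formula shows that the James–Stein estimator loses only a multiple of that variance against the best linear shrinkage: see [7], and [13] for a variant. We refer to [1] and [8] for blockwise procedures, and to [9] for extensions of Stein's formula to other noise distributions. In the model (1.2), these additive losses cannot simply be summed, since $v_k\to+\infty$. Cavalier and Tsybakov [4, 5] dealt with this by raising the threshold in each block. Their analysis combines Stein's formula with deviation bounds for the blocks where the signal is weak.

Marteau [12] treated general penalties by the risk hull method of Cavalier and Golubev [3]. He first bounds the loss uniformly over all blockwise constant filters, using a maximal inequality for ordered processes [2, 10] and distinguishing weak blocks from strong ones. He then compares the resulting hull with its empirical version, which requires the maximal inequality again. The outcome is his main result, Theorem 4 of [12].

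Our purpose is to prove that theorem directly. If a vector $z=\mu+w$ is multiplied by the Stein factor $\lambda=(1-t/\|z\|^2)_+$, then

$$\|\lambda z-\mu\|^2=(1-\lambda)\|\mu\|^2+\lambda\left(\|w\|^2-t\right). \tag{1.3}$$

The last term is exactly what Marteau's assumption controls. It remains to bound the mean of $1-\lambda$, and the mean and variance of $\|z\|^2$ suffice for this. No maximal inequality, integration by parts or tail bound is needed.

Formula (1.3) is a special case of Stewart's classical identity for the distance from a point to a point of a segment. Deterministic bounds on the loss of block thresholding, involving the signal energy and the noise above a threshold, have been used before to obtain rates of convergence: see for instance [6]. Those bounds lose a constant factor, which a sharp inequality cannot afford. We do not know of an earlier use of (1.3) for this problem.

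Section 2 defines the estimator. The hulls are stated in Section 3 and the main theorem in Section 4. Section 5 is a complement on the penalty. Proofs are in Section 6, where the main theorem uses only Lemmas 1 and 2.

## 2. The penalized blockwise Stein's rule

Split $\{1,\dots,N\}$ into consecutive blocks $I_1,\dots,I_J$, which may depend on $\epsilon$. For a sequence $x$, write $\|x\|_{(j)}^2=\sum_{k\in I_j}x_k^2$. Set

$$\sigma_j^2=\sum_{k\in I_j}v_k,\qquad \Delta_j=\frac{\max_{k\in I_j}v_k}{\sigma_j^2},\qquad \rho_\epsilon=\max_{1\le j\le J}\sqrt{\Delta_j},\qquad \eta_j=\|w\|_{(j)}^2-\sigma_j^2 .$$

Let $\Lambda^\star$ be the set of filters that are constant on each block and vanish for $k>N$. From now on, $\lambda_j$ denotes the value of such a filter on $I_j$. Minimizing $(1-\lambda_j)^2\|\theta\|_{(j)}^2+\lambda_j^2\sigma_j^2$ in each block gives the risk of the oracle $\lambda^0$:

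$$R(\theta,\lambda^0)=\inf_{\lambda\in\Lambda^\star}R(\theta,\lambda)=\sum_{j=1}^Jr_j+\sum_{k>N}\theta_k^2,\qquad r_j=\frac{\sigma_j^2\|\theta\|_{(j)}^2}{\sigma_j^2+\|\theta\|_{(j)}^2}. \tag{2.1}$$

Given deterministic penalties $\mathrm{pen}_j\ge0$, the penalized blockwise Stein's rule is $\theta^\star=\hat\theta_{\lambda^\star}$, where $\lambda^\star\in\Lambda^\star$ is defined by

$$\lambda_j^\star=\left(1-\frac{\sigma_j^2+\mathrm{pen}_j}{\|\tilde y\|_{(j)}^2}\right)_+ , \tag{2.2}$$

with $\lambda^\star_j=0$ if $\|\tilde y\|_{(j)}=0$. This is the estimator (2.6) of [12]. (The factor $\epsilon^2$ in the definition of $\|\tilde y\|_{(j)}^2$ in (2.4) there is a misprint, as the expectation computed just below it shows.)

For comparison, we recall the earlier result on this rule, in the form quoted in [12]. It will not be used, and we recover it in Section 5.

**Theorem 1** (Cavalier and Tsybakov [5]). *Let $\mathrm{pen}_j=\varphi_j\sigma_j^2$ with $0<\varphi_j\le1-4\Delta_j$, and suppose that*

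$$\sum_{j=1}^J\max_{k\in I_j}b_k^{-2}\,\exp\left[-\frac{\varphi_j^2}{16\Delta_j(1+2\sqrt{\varphi_j})}\right]\le C_1 .$$

*Then, for every $\theta\in\ell^2$,*

$$\mathbb E_\theta\|\theta^\star-\theta\|^2\le\Big(1+\max_j\left(2\varphi_j+16\Delta_j/\varphi_j\right)\Big)R(\theta,\lambda^0)+8C_1\epsilon^2 .$$

## 3. Risk hulls

Following [3], a deterministic function $V(\theta,\lambda)$ is called a risk hull on $\Lambda^\star$ if

$$\mathbb E_\theta\sup_{\lambda\in\Lambda^\star}\left\{\|\hat\theta_\lambda-\theta\|^2-V(\theta,\lambda)\right\}\le0 .$$

Any function larger than a hull is again a hull. We keep Marteau's hypothesis and its name.

**Assumption A2:** *For some constant $C_2$ that does not depend on $\epsilon$,*

$$\sum_{j=1}^J\mathbb E\left[\eta_j-\mathrm{pen}_j\right]_+\le C_2\epsilon^2 .$$

**Theorem 2.** *Under Assumption A2, the function*

$$V_0(\theta,\lambda)=(1+\rho_\epsilon)R(\theta,\lambda)+\sum_{j=1}^J\lambda_j^2\,\mathrm{pen}_j+\rho_\epsilon R(\theta,\lambda^0)+C_2\epsilon^2$$

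*is a risk hull on $\Lambda^\star$.*

The hulls $W$ and $V$ of [12], taken with $B=1$, are obtained from $V_0$ by replacing $\lambda_j^2\mathrm{pen}_j$ with $(1+\rho_\epsilon)\lambda_j^2\mathrm{pen}_j$ and $2(1+\rho_\epsilon)\lambda_j\mathrm{pen}_j$ respectively. Thus $V_0\le W\le V$, and Theorems 2 and 3 of [12] both follow.

## 4. The oracle inequality

We now state the main result. Its proof does not use Theorem 2.

**Theorem 3.** *Under Assumption A2, for every $\theta\in\ell^2$ and $\epsilon>0$,*

$$\mathbb E_\theta\|\theta^\star-\theta\|^2\le(1+\tau_\epsilon)\inf_{\lambda\in\Lambda^\star}R(\theta,\lambda)+C_2\epsilon^2,\qquad \tau_\epsilon=\max_{1\le j\le J}\left(\frac{\mathrm{pen}_j}{\sigma_j^2}+4\Delta_j\right).$$

Since $\tau_\epsilon\le\max_j\mathrm{pen}_j/\sigma_j^2+4\rho_\epsilon^2$, we have $\tau_\epsilon\to0$ whenever $\max_j\mathrm{pen}_j/\sigma_j^2\to0$ and $\rho_\epsilon\to0$. This is Theorem 4 of [12], for arbitrary blocks, singular values and penalties. The unspecified constant $C^\star$ of that theorem can be taken equal to $C_2$, and the term of order $\rho_\epsilon$ produced by its proof becomes $4\rho_\epsilon^2$.

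The Gaussian assumption enters only through the variance of $\tilde y_k^2$. Suppose instead that the $\xi_k$ are independent and centered, with variance one and $\mathbb E\xi_k^4\le\kappa$. Then

$$\operatorname{Var}\tilde y_k^2\le8\theta_k^2v_k+2\kappa v_k^2\le8\kappa v_k(\theta_k^2+v_k),$$

and the same proof gives Theorem 3 with $8\kappa\Delta_j$ in place of $4\Delta_j$.

## 5. Conditions on the penalty

This section is not needed for Theorems 2 and 3. At the end of Section 5 of [12], Marteau suggests that Assumption A2 might be relaxed. Formula (1.3) identifies the exact condition. Put $e_j=\mathbb E[\eta_j-\mathrm{pen}_j]_+$, and let $\mathbb E_0$ denote expectation when $\theta=0$.

**Proposition 1.** *For all nonnegative penalties and every $\theta\in\ell^2$,*

$$\mathbb E_\theta\|\theta^\star-\theta\|^2\le(1+\tau'_\epsilon)R(\theta,\lambda^0)+\frac32\,\mathbb E_0\|\theta^\star\|^2,\qquad \tau'_\epsilon=\max_j\left(\frac{\mathrm{pen}_j+2e_j}{\sigma_j^2}+6\Delta_j\right).$$

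*Moreover,*

$$\mathbb E_0\|\theta^\star\|^2=\sum_{j=1}^J\mathbb E\,\frac{[\eta_j-\mathrm{pen}_j]_+^2}{\sigma_j^2+\eta_j}. \tag{5.1}$$

The variable $\eta_j$ is centered and $\mathbb E\eta_j^2\le2\Delta_j\sigma_j^4$, so $2e_j\le\mathbb E|\eta_j|\le\sqrt{2\Delta_j}\,\sigma_j^2$. Suppose that $\max_j\mathrm{pen}_j/\sigma_j^2\to0$ and $\rho_\epsilon\to0$. Then $\tau'_\epsilon\to0$. Hence $\theta^\star$ satisfies a sharp oracle inequality on $\Lambda^\star$ if and only if $\mathbb E_0\|\theta^\star\|^2=O(\epsilon^2)$. The condition is necessary because the oracle risk vanishes at $\theta=0$.

**Proof of Theorem 1.** The hypotheses give $\varphi_j\le1$ and $\Delta_j\le1/4$. From $[x-p]_+\le x^2/(4p)$ we get $2e_j/\sigma_j^2\le\Delta_j/\varphi_j$, so that $\tau'_\epsilon\le\max_j(\varphi_j+7\Delta_j/\varphi_j)$.

Lemma 1 of Laurent and Massart [11] states that, for $x>0$,

$$P\Big(\eta_j\ge2\Big(x\sum_{k\in I_j}v_k^2\Big)^{1/2}+2x\max_{k\in I_j}v_k\Big)\le e^{-x}.$$

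For $x=\varphi_j^2/(8\Delta_j)$, the level on the left is at most $(\varphi_j/\sqrt2+\varphi_j^2/4)\sigma_j^2\le\mathrm{pen}_j$. Also,

$$\mathbb E\eta_j^4=12\Big(\sum_{k\in I_j}v_k^2\Big)^2+48\sum_{k\in I_j}v_k^4\le24\Delta_j^2\sigma_j^8 .$$

By the Cauchy–Schwarz inequality, the $j$-th term of (5.1) is at most

$$\sigma_j^{-2}\sqrt{\mathbb E\eta_j^4\;P(\eta_j>\mathrm{pen}_j)}\le\sqrt{24}\,\epsilon^2\max_{k\in I_j}b_k^{-2}\,\exp\left[-\frac{\varphi_j^2}{16\Delta_j}\right].$$

Since $\frac32\sqrt{24}<8$, Proposition 1 gives the result. □

## 6. Technical lemmas and proofs

### 6.1. Two elementary lemmas

**Lemma 1.** *Let $\mu,w\in\mathbb R^d$, $z=\mu+w$ and $t>0$. Set $\lambda=(1-t/\|z\|^2)_+$, with $\lambda=0$ if $z=0$. Then*

$$\|\lambda z-\mu\|^2=(1-\lambda)\|\mu\|^2+\lambda\left(\|w\|^2-t\right).$$

PROOF. Whether or not $\lambda$ vanishes, $\lambda^2\|z\|^2=\lambda(\|z\|^2-t)$. Therefore

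$$\|\lambda z-\mu\|^2=\lambda\left(\|z\|^2-2\langle z,\mu\rangle-t\right)+\|\mu\|^2=\lambda\left(\|w\|^2-\|\mu\|^2-t\right)+\|\mu\|^2 .$$

□

The second lemma follows from a quadratic majorant, as in the usual proofs of inequalities of Chebyshev type.

**Lemma 2.** *Let $S\ge0$ be a random variable with mean $m>0$ and finite variance. For $t>0$, set $u=\min(1,t/S)$, with $u=1$ if $S=0$. Then*

$$\mathbb Eu\le\frac tm+\frac{\operatorname{Var}S}{m^2}.$$

PROOF. Since $u\le1$, we may assume that $t<m$. We have

$$um^2=u(S-m)^2+uS(2m-S)\le(S-m)^2+t(2m-S).$$

Indeed, either $uS=t$, or $uS=S<t$ and then $2m-S>0$. Taking expectations gives $m^2\,\mathbb Eu\le\operatorname{Var}S+tm$. □

### 6.2. Proofs of Theorems 2 and 3

When a block $I_j$ is fixed, we drop the index $j$ and write

$$a=\|\theta\|_{(j)}^2,\qquad p=\mathrm{pen}_j,\qquad m=a+\sigma^2,\qquad r=a\sigma^2/m .$$

**Proof of Theorem 2.** Fix a block and let $X=\sum_{k\in I_j}\theta_kw_k$, so that $\mathbb EX^2\le\Delta\sigma^2a\le\rho_\epsilon^2mr$. For $\lambda\in[0,1]$, put $q(\lambda)=(1-\lambda)^2a+\lambda^2\sigma^2$. The loss on the block is

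$$\|\lambda\tilde y-\theta\|_{(j)}^2=q(\lambda)+\lambda^2\eta-2\lambda(1-\lambda)X .$$

We have $\lambda^2\eta\le\lambda^2p+[\eta-p]_+$. Since $\lambda^2(1-\lambda)^2m\le q(\lambda)$, we also have

$$-2\lambda(1-\lambda)X\le\rho_\epsilon\lambda^2(1-\lambda)^2m+\frac{X^2}{\rho_\epsilon m}\le\rho_\epsilon q(\lambda)+\frac{X^2}{\rho_\epsilon m}.$$

Thus the loss is at most $(1+\rho_\epsilon)q(\lambda)+\lambda^2p+Z$, where $Z=[\eta-p]_++X^2/(\rho_\epsilon m)$ does not depend on $\lambda$. Summing over the blocks, we obtain, for all $\lambda\in\Lambda^\star$ simultaneously,

$$\|\hat\theta_\lambda-\theta\|^2\le(1+\rho_\epsilon)R(\theta,\lambda)+\sum_{j=1}^J\lambda_j^2\,\mathrm{pen}_j+\sum_{j=1}^JZ_j .$$

Finally, $\sum_j\mathbb EZ_j\le C_2\epsilon^2+\rho_\epsilon R(\theta,\lambda^0)$ by Assumption A2 and (2.1). □

**Proof of Theorem 3.** Fix a block, and let $S=\|\tilde y\|_{(j)}^2$ and $t=\sigma^2+p$. Since $\|w\|_{(j)}^2-t=\eta-p$, Lemma 1 gives

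$$\|\theta^\star-\theta\|_{(j)}^2=(1-\lambda^\star)\,a+\lambda^\star(\eta-p). \tag{6.1}$$

The variable $S$ has mean $m$, and

$$\operatorname{Var}S=\sum_{k\in I_j}\left(4\theta_k^2v_k+2v_k^2\right)\le4\Delta\sigma^2m .$$

As $1-\lambda^\star=\min(1,t/S)$, Lemma 2 yields

$$a\,\mathbb E_\theta(1-\lambda^\star)\le a\,\frac{\sigma^2+p+4\Delta\sigma^2}{m}=\left(1+\frac p{\sigma^2}+4\Delta\right)r. \tag{6.2}$$

The last term of (6.1) is at most $[\eta-p]_+$, because $0\le\lambda^\star\le1$. Summing over the blocks,

$$\mathbb E_\theta\|\theta^\star-\theta\|^2\le(1+\tau_\epsilon)\sum_{j=1}^Jr_j+\sum_{k>N}\theta_k^2+\sum_{j=1}^J\mathbb E[\eta_j-\mathrm{pen}_j]_+ .$$

The theorem follows from (2.1) and Assumption A2. □

### 6.3. Proof of Proposition 1

Keep the notation of Section 6.2, and set $Q=\sigma^2+\eta$ and $D=[\eta-p]_+=[Q-t]_+$. When $\theta=0$, we have $\lambda^\star=D/Q$, so the loss (6.1) equals $D^2/Q$. This proves (5.1).

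For general $\theta$, we refine the bound on the last term of (6.1), which is at most $\lambda^\star D$. On the event $\{D>0\}$ we have $Q>t\ge\sigma^2$. Since $S\le Q+a+2X_+$, on this event

$$\lambda^\star\le1-\frac{t}{Q+a+2X_+}\le\frac{D+a+2X_+}{Q}.$$

Together with $2X_+D\le D^2/2+2X_+^2$, this gives

$$\lambda^\star D\le\frac32\,\frac{D^2}{Q}+\frac{aD+2X_+^2}{\sigma^2},$$

which also holds when $D=0$. By symmetry, $2\,\mathbb EX_+^2=\mathbb EX^2\le\Delta\sigma^2a$. We use the last display if $a\le\sigma^2$, and the bound $\lambda^\star D\le D$ otherwise. In both cases,

$$\mathbb E_\theta[\lambda^\star D]\le\frac32\,\mathbb E\frac{D^2}{Q}+\min(a,\sigma^2)\left(\frac{e_j}{\sigma^2}+\Delta\right).$$

Now use $\min(a,\sigma^2)\le2r$, add (6.2), and sum over the blocks. □

## References

[1] Cai, T.T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Annals of Statistics* **27** 898–924.

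[2] Cao, Y. and Golubev, Y. (2006). On oracle inequalities related to smoothing splines. *Mathematical Methods of Statistics* **15** 398–414.

[3] Cavalier, L. and Golubev, Y. (2006). Risk hull method and regularization by projections of ill-posed inverse problems. *Annals of Statistics* **34** 1653–1677.

[4] Cavalier, L. and Tsybakov, A.B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Mathematical Methods of Statistics* **10** 247–282.

[5] Cavalier, L. and Tsybakov, A.B. (2002). Sharp adaptation for inverse problems with random noise. *Probability Theory and Related Fields* **123** 323–354.

[6] Chesneau, C., Fadili, J. and Starck, J.-L. (2008). Stein block thresholding for image denoising. arXiv:0809.3486.

[7] Donoho, D.L. and Johnstone, I.M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *Journal of the American Statistical Association* **90** 1200–1224.

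[8] Efromovich, S. (2008). Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. *Annals of Statistics* **36** 1127–1155.

[9] Fathi, M., Goldstein, L., Reinert, G. and Saumard, A. (2020). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. arXiv:2004.01378.

[10] Kneip, A. (1994). Ordered linear smoothers. *Annals of Statistics* **22** 835–866.

[11] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* **28** 1302–1338.

[12] Marteau, C. (2008). The Stein hull. arXiv:0807.2100.

[13] Tibshirani, R.J. and Rosset, S. (2017). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? arXiv:1612.09415.
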